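# Ill-posed by viscosity: nonuniqueness and FBSDE stability of vanishing viscosity approximations to mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a well-posed first-order mean field game (MFG) stays well-posed when an idiosyncratic noise of intensity $\beta$ is added. It need not. We construct a game with Hamiltonian $|p|^2/2$ and a convex $C^{1,1}$ terminal cost which, for $\beta=0$, has exactly one equilibrium for every horizon and initial law, with a stability constant arbitrarily close to $1$. The same game has infinitely many equilibria for every $\beta>0$, every horizon $T\ge1$ and every symmetric initial law. For general non-separable Hamiltonians, we then show that first-order stability alone implies existence, a uniform Hessian bound and the rate $\mathcal O(\beta)$ for all viscous equilibria. It implies uniqueness when the second derivatives of the data oscillate little on the scale $\beta$, and this criterion is sharp up to a constant. We give applications to the master equation and to mean field control.

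## 1. Introduction

Mean field games [17, 19] describe the Nash equilibria of a continuum of small players. When each player is subject to an independent Brownian noise of intensity $\beta\ge0$, the value function $u^\beta$ and the population $\rho^\beta$ solve, on $[0,T]\times\mathbb R^d$,

$$
\begin{cases}
-\partial_tu^\beta+H(x,-\nabla u^\beta,\rho^\beta_t)=\frac{\beta^2}{2}\Delta u^\beta,\\
\partial_t\rho^\beta_t+\operatorname{div}\{\rho^\beta_t\nabla_pH(x,-\nabla u^\beta,\rho_t^\beta)\}=\frac{\beta^2}{2}\Delta\rho^\beta_t,\\
u^\beta(T,\cdot)=g(\cdot,\rho^\beta_T),\qquad\rho_0^\beta=m_0 .
\end{cases}\tag{1.1}
$$

A common way to approach the first-order game, $\beta=0$, is to solve (1.1) with a small $\beta>0$. Yu, Du and Tang [23] bound the resulting error by $\mathcal O(\beta)$ for nonlocal, non-separable Hamiltonians. In place of a monotonicity condition, they assume that (1.1) is well-posed, and that its forward-backward stochastic differential equation (FBSDE) is stable with respect to the initial condition. They need both hypotheses for the viscous games as well as for the limit.

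Since viscosity is added in order to regularize, one expects the case $\beta=0$ to be the hardest. This suggests the following question.

> *If the first-order game is well-posed and stable, is the same true of its viscous approximations, at least for small $\beta$?*

We show that the answer is no, and we determine what is inherited. Let $C_*$ be the Lipschitz constant of the first-order equilibrium as a function of the initial condition.

- **Uniqueness is not inherited.** For every $C_*>1$ there is a game with $H=|p|^2/2$ that is $C_*$-stable at $\beta=0$ on all horizons, and has infinitely many equilibria for *every* $\beta>0$, $T\ge1$ and symmetric $m_0$ (Theorem 3.3). For this Hamiltonian, no such example exists with $C_*=1$ (Proposition 3.5).
- **It also fails for smooth data.** Given $N$ and $\beta_0>0$, an explicit smooth game that is $C_*$-stable at $\beta=0$ has at least $N$ equilibria for all $\beta\ge\beta_0$, $T\ge1$ and *every* $m_0$ (Theorem 3.4).
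- **Existence, regularity and the rate are inherited.** For general $H$, first-order stability implies that viscous equilibria exist. All of them have uniformly bounded $\nabla^2u^\beta$ and lie within $C\beta$ of the first-order equilibrium (Theorem 4.4). In Theorem 3.3 the set of equilibria has diameter of exactly this order.
- **There is a sharp criterion.** If the second derivatives of the data have modulus of continuity $\omega$, then uniqueness and stability are inherited when $\omega(\beta)$ is small (Theorem 4.5). They can fail when $\omega(\beta)$ is of order one.

The argument has three steps.

1. We let the cost depend on a statistic of the population that oscillates on a scale $\ell$. Deterministic players react to the local slope of the cost, and the feedback they produce is negative. Players with noise $\beta\gg\ell$ react to the averaged slope, and the feedback becomes positive. Stacking scales $\ell_n\to0$ defeats every $\beta>0$.
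2. For the positive results, we show that the first-order system is stable under perturbations that include an arbitrary martingale in the backward equation. This gives the rate. A heat kernel estimate along first-order characteristics then gives the Hessian bound.
3. We add the difference of two viscous equilibria to a first-order equilibrium. The sum solves the first-order system up to a martingale and a relative error $\omega(\beta)$, so Step 2 applies again.

**Organization of the paper.** Section 1.1 reviews related work, and Section 2 fixes the setting. The counterexamples are in Section 3 and the positive results in Section 4. Section 5 treats the master equation and mean field control, and Section 6 concludes.

### 1.1. Literature review

The two main uniqueness conditions for MFGs are Lasry–Lions monotonicity [19] and displacement monotonicity [2, 13, 20]. Neither condition involves $\beta$. Graber and Mészáros [14, 15] found further conditions for deterministic games. One of them concerns the feedback through a scalar statistic of the population, and the building block of our examples satisfies it (Remark 3.6).

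Examples of nonuniqueness appear in [1, 3, 4, 7]. Reducing the equilibrium problem to a scalar fixed point equation is a familiar device there, and [1] also uses the Cole–Hopf formula. Noise usually appears as a remedy: a common noise restores uniqueness in [11, 12], and a large enough background jump rate does so in the two-state model of [4]. We know of no earlier example in which a first-order game is stable for all initial laws and horizons, and idiosyncratic noise destroys uniqueness. The effect is analogous to Turing's diffusion-driven instability [22].

Rates for the vanishing viscosity limit were first obtained by Tang and Zhang [21]. For separable monotone games on the torus, Ciampa and Goffi [9] obtain $\mathcal O(\beta)$ for $u^\beta$. They also obtain $\mathcal O(\beta^{1/4})$ for $\rho^\beta$ in $W_2$, assuming a uniform Hessian bound. Section 4 uses the standard method of decoupling fields [8, 10], which corresponds to the Lipschitz solutions of the master equation in [5].

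**Comparison to previous work.** The closest work is [23]. The rate $\mathcal O(\beta)$ in this setting, and the idea of replacing monotonicity by FBSDE stability, are due to its authors. Their argument uses viscous stability and well-posedness [23, Assumptions 2.5 and 2.6], together with a uniform Hessian bound quoted from [20]. We assume nothing about $\beta>0$, although we require first-order stability from every initial time, and not only from time $0$. We prove the Hessian bound, and our estimates are global in $x$ and independent of $m_0$. Our main contribution is to decide when the two viscous hypotheses follow from first-order stability.

## 2. Notations, Assumptions and Problem Formulation

### 2.1. Notations

We write $\mathcal P_p$ for the probability measures on $\mathbb R^d$ with finite $p$-th moment, $W_p$ for the Wasserstein distance, and $\nabla_\mu$ for the Lions derivative. Let $B$ be a $d$-dimensional Brownian motion. Let $\mathcal F_t$ be the completion of $\mathcal F_0\vee\sigma(B_s:s\le t)$, where $\mathcal F_0$ is atomless and independent of $B$. The norm and inner product of $L^2=L^2(\mathcal F_T;\mathbb R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

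Set
$$F=(b,f)=(\nabla_pH,-\nabla_xH),\qquad h=-\nabla_xg .$$
For a random variable $\Theta=(X,Y)$, square brackets mean that the measure argument is the law of $X$. Thus $F[\Theta]=F(\Theta,\operatorname{Law}X)$ and $h[X]=h(X,\operatorname{Law}X)$.

### 2.2. Assumptions

**Assumption 2.1 (Regularity).** The functions $H$ and $g$ are continuous, with the measure argument in $(\mathcal P_1,W_1)$, and $H$ is convex in $p$. The maps $F$ and $h$ exist and are $L$-Lipschitz in each argument.

**Assumption 2.2 (First-order stability).** For every $\tau\in[0,T]$ and $\xi\in L^2$, the boundary value problem in $L^2\times L^2$
$$\dot\Theta_t=F[\Theta_t]\ \text{ on }[\tau,T],\qquad X_\tau=\xi,\qquad Y_T=h[X_T]\tag{2.1}$$
has a solution. Any two solutions satisfy
$$\sup_{t\in[\tau,T]}\|X_t-X_t'\|\le C_*\|X_\tau-X_\tau'\| .\tag{2.2}$$

The next assumption is used only where it is mentioned.

**Assumption 2.3 (Continuity of second derivatives).** The derivatives $\nabla_\theta F(\theta,\mu)$, $\nabla_\mu F(\theta,\mu,z)$, $\nabla_xh(x,\mu)$ and $\nabla_\mu h(x,\mu,z)$ exist, where $\theta=(x,p)$. They have a common concave modulus of continuity $\omega$, jointly in all their arguments, with $W_1$ as the distance between measures.

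### 2.3. Problem Formulation

**Definition 2.4.** Let $\beta>0$, and let $\xi\in L^2$ be $\mathcal F_\tau$-measurable. An *equilibrium* from $(\tau,\xi)$ is an adapted solution of
$$
\begin{cases}
dX_t=b(X_t,Y_t,\rho_t)\,dt+\beta\,dB_t,& X_\tau=\xi,\\
dY_t=f(X_t,Y_t,\rho_t)\,dt+\beta Z_t\,dB_t,& Y_T=h(X_T,\rho_T),
\end{cases}\tag{2.3}
$$
with $\mathbb E[\sup_t|\Theta_t|^2+\int_\tau^T|Z_t|^2dt]<\infty$ and $\rho_t=\operatorname{Law}X_t$. A *first-order equilibrium* is a solution of (2.1).

If the flow $\rho$ in (2.3) is prescribed, we call the system *frozen* at $\rho$. An equilibrium with initial law $m_0$ means one with $\tau=0$ and $\xi\sim m_0$.

This is the formulation of (1.1) used in [20, 23], the link being $Y_t=-\nabla u^\beta(t,X_t)$. The multiple equilibria of Section 3 are constructed directly as solutions of (1.1), with $u^\beta$ smooth and convex in $x$.

## 3. Nonuniqueness of $(u^\beta,\rho^\beta)$

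In this section $H=|p|^2/2$. We build the examples for $d=1$. They extend to any dimension by applying them to the first coordinate and adding $\frac12\sum_{i\ge2}x_i^2$ to the cost.

Let $G(X)=\nabla_xg(X,\operatorname{Law}X)$. In (2.1) the process $Y$ is constant in time, so that
$$X_t=X_T+(T-t)\,G(X_T).\tag{3.1}$$
In particular, $X_t$ is a convex combination of $\xi$ and $X_T$. Hence Assumption 2.2 holds for all $T$, with constant $C_*\ge1$, if for every $t>0$ the map $I+tG$ is a bijection of $L^2$ with $C_*$-Lipschitz inverse.

Fix $\varepsilon\in(0,1/10]$, and set $C_\varepsilon=(1-9\varepsilon^2)^{-1/2}$ and
$$w(y)=\frac y2+\frac{\sin 2y}{4},\qquad a_\pm(y)=\sin y\pm\varepsilon w(y).$$
Then $w'=\cos^2$ and $|a_\pm'|,|a_\pm''|\le1+\varepsilon$. For $|\vartheta|\le1$,
$$|a_+'-(\cos+\vartheta\varepsilon w')|\le2\varepsilon|\cos|\le3\varepsilon|a_+'| .\tag{3.2}$$
Thus $a_+'$ and $a_-'$ almost agree at every point, while their averages are $\varepsilon/2$ and $-\varepsilon/2$. The first fact governs the deterministic game, and the second governs the noisy one.

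**Lemma 3.1.** *Let $g$ satisfy Assumption 2.1. Suppose that for every finite $\sigma$-field $\mathcal G$, the restriction of $G$ to $L^2(\mathcal G)$ is $C^1$, and that its derivative at each point has the form*
$$Av=v+Ev+\kappa\,\alpha\,\mathbb E[\tilde\alpha v],\qquad\|Ev\|\le\tfrac12\|v\|,\quad\kappa\ge0,\quad\|\alpha-\tilde\alpha\|\le3\varepsilon\|\alpha\|.\tag{3.3}$$
*Then for every $t>0$, $I+tG$ is a bijection of $L^2$ with $C_\varepsilon$-Lipschitz inverse. The same holds for any uniform limit of such maps $G$.*

*Proof.* Let $Rv=\kappa\alpha\,\mathbb E[\tilde\alpha v]$. Then
$$\langle Rv,v\rangle=\kappa\,\mathbb E[\tilde\alpha v]^2+\kappa\,\mathbb E[\tilde\alpha v]\,\mathbb E[(\alpha-\tilde\alpha)v]\ge-3\varepsilon\|Rv\|\|v\|.$$
Since $\|Rv\|\le\|Av\|+\frac32\|v\|$, we get
$$\langle Av,v\rangle\ge\left(\tfrac12-\tfrac92\varepsilon\right)\|v\|^2-3\varepsilon\|Av\|\|v\|\ge-3\varepsilon\|Av\|\|v\| .$$
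Therefore
$$\|v+tAv\|^2\ge\|v\|^2-6\varepsilon t\|Av\|\|v\|+t^2\|Av\|^2\ge(1-9\varepsilon^2)\|v\|^2 .$$

By Hadamard's global inverse function theorem, $I+tG$ is a diffeomorphism of the finite-dimensional space $L^2(\mathcal G)$, with $C_\varepsilon$-Lipschitz inverse. Simple random variables are dense, so
$$\|X-X'\|\le C_\varepsilon\|(I+tG)(X)-(I+tG)(X')\|\qquad\text{for all }X,X'\in L^2 .$$
The range of $I+tG$ is therefore closed, and it is also dense. Both the inequality and the density of the range pass to uniform limits. ∎

We turn to $\beta>0$. For $\ell>0$ and $|\varphi|\le1/8$, consider a single player with terminal cost
$$\gamma_{\varphi,\ell}(x)=\tfrac12x^2+\varphi\,\ell^2a_+(x/\ell),\qquad\tfrac34\le\gamma_{\varphi,\ell}''\le\tfrac54 .$$
This control problem is strictly convex, so its FBSDE has a unique solution. It is given by the Cole–Hopf formula
$$u_\varphi(t,x)=-\beta^2\log\mathbb E\exp\big(-\gamma_{\varphi,\ell}(x+\beta B_{T-t})/\beta^2\big),$$
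and the optimal state is the corresponding Doob transform of Brownian motion. With $\lambda=\beta/\ell$, the law of $X_T/\ell$ given $X_0=\ell z$ is thus
$$\pi^z_\varphi(dy)\propto e^{-V(y)/\lambda^2}dy,\qquad V(y)=\frac{(y-z)^2}{2T}+\frac{y^2}2+\varphi a_+(y).\tag{3.4}$$

Let $\mu_{\varphi,\ell}$ be the law of $X_T$ when $X_0\sim m_0$. The measure $\mu^0=\mu_{0,\ell}$ does not depend on $\ell$. By construction,
$$\text{if }g(\cdot,\mu_{\varphi,\ell})=\gamma_{\varphi,\ell},\text{ then }\mu_{\varphi,\ell}\text{ is the terminal law of an equilibrium.}\tag{3.5}$$
We write $(\psi,\mu)_\ell=\int\psi(x/\ell)\,\mu(dx)$.

**Lemma 3.2.** *Let $T\ge1$, $m_0\in\mathcal P_2$ and $\lambda=\beta/\ell\ge8/\varepsilon$. For $|\varphi|\le1/8$:*

*(a) $\dfrac{d}{d\varphi}(w,\mu_{\varphi,\ell})_\ell\le-\dfrac{\varepsilon}{32}$ and $\dfrac{d}{d\varphi}(a_-,\mu_{\varphi,\ell})_\ell\ge\dfrac{\varepsilon^2}{32}$.*

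*(b) $|(\sin,\mu_{\varphi,\ell})_\ell|\le2/\lambda$.*

*(c) $W_1(\mu_{\varphi,\ell},\mu^0)\le2|\varphi|\ell$.*

*Proof.* It suffices to treat $\pi=\pi_\varphi^z$ and then integrate in $z$. For Lipschitz $\psi$,
$$\frac d{d\varphi}\int\psi\,d\pi=-\lambda^{-2}\operatorname{Cov}_\pi(\psi,a_+).\tag{3.6}$$
Since $\frac34\le V''\le\frac94$, the Fisher information of $\pi$ is $\mathcal I=\lambda^{-2}\int V''d\pi\le9/(4\lambda^2)$. The Cramér–Rao inequality bounds the standard deviation from below: $\operatorname{sd}(y)\ge2\lambda/3$. Hence
$$\operatorname{sd}(w)\ge\frac\lambda3-\frac14\ge\frac\lambda4,\qquad\operatorname{sd}(\sin)\le1\le\frac\varepsilon2\operatorname{sd}(w).$$
It follows that
$$\operatorname{Cov}(w,a_+)\ge\frac\varepsilon2\operatorname{Var}(w)\ge\frac{\varepsilon\lambda^2}{32},\qquad
-\operatorname{Cov}(a_-,a_+)=\varepsilon^2\operatorname{Var}(w)-\operatorname{Var}(\sin)\ge\frac{\varepsilon^2\lambda^2}{32}.$$
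This proves (a).

For (b), integration by parts gives $|\int\sin\,d\pi|\le\int|\pi'|\,dy\le\sqrt{\mathcal I}\le 2/\lambda$.

For (c), the Brascamp–Lieb inequality [6] gives $\operatorname{Var}_\pi(\psi)\le\frac43\lambda^2\operatorname{Lip}(\psi)^2$. So (3.6) is at most $\frac43(1+\varepsilon)\le2$ in absolute value when $\psi$ is $1$-Lipschitz. Kantorovich duality and rescaling by $\ell$ finish the proof. ∎

**Theorem 3.3.** *For every $C_*>1$ there are $c>0$ and a terminal cost $g$, satisfying Assumption 2.1 and $\frac34\le\partial^2_{xx}g\le\frac54$, with the following properties.*

1. *Assumption 2.2 holds with constant $C_*$ for every $T>0$.*
2. *For every $\beta>0$, every $T\ge1$ and every $m_0\in\mathcal P_2$ invariant under $x\mapsto-x$, there are infinitely many equilibria with distinct terminal laws. Two of these laws are at $W_1$-distance at least $c\min(\beta,1)$.*

*Proof.* Choose $\varepsilon$ with $C_\varepsilon\le C_*$. Put $r=\varepsilon^2/512$, $q=r/4$ and $\ell_n=q^n$ for $n\ge1$. Take two smooth functions:

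- $\zeta$ is nondecreasing, equal to $0$ on $(-\infty,r]$ and to $1/8$ on $[2r,\infty)$;
- $\chi$ has values in $[0,1]$, equals $1$ on $(-\infty,r/2]$ and $0$ on $[r,\infty)$, and satisfies $|\chi'|\le4/r$.

Define
$$\sigma_n(\mu)=(a_-,\mu)_{\ell_n},\qquad\varphi_n=\zeta(\sigma_n)\prod_{m<n}\chi(\sigma_m),$$
$$g(x,\mu)=\frac{x^2}2+\sum_{n\ge1}\varphi_n(\mu)\,\ell_n^2\,a_+(x/\ell_n).\tag{3.7}$$
If $\varphi_n(\mu)\ne0$, then $\sigma_n(\mu)>r$, so all later coefficients vanish. Thus at most one term of the series is nonzero, which gives the bounds on $\partial_{xx}^2g$.

*Step 1: the first-order game.* Let $g_N$ be (3.7) truncated at $n=N$, and let $G_N$ be the associated map. Then $g_N\to g$ uniformly for bounded $x$, and $|\partial_xg_N-\partial_xg|\le\ell_N$.

We differentiate $G_N$ at $X$ in the direction $v$. If $\sigma_n\le r$ for all $n\le N$, then $\zeta(\sigma_n)=\zeta'(\sigma_n)=0$ for these $n$, and the derivative is $v$. Otherwise let $n$ be the first index with $\sigma_n>r$. Earlier terms have zero derivative for the same reason, and later terms vanish near $X$. Hence the derivative is $v+Ev+\kappa\alpha\,\mathbb E[\tilde\alpha v]$, with
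$$\alpha=a_+'(X/\ell_n),\qquad\tilde\alpha=a_-'(X/\ell_n),\qquad\kappa=\zeta'(\sigma_n)\prod_{m<n}\chi(\sigma_m)\ge0,$$
$$Ev=\varphi_n\,a_+''(X/\ell_n)\,v+\ell_n\,\zeta(\sigma_n)\,\alpha\;D\Big(\prod_{m<n}\chi(\sigma_m)\Big)[v].$$

The first term of $Ev$ is bounded by $|v|/4$. Since $|D\sigma_m[v]|\le(1+\varepsilon)\ell_m^{-1}\mathbb E|v|$, the second is bounded by
$$\frac{(1+\varepsilon)^2}{8}\cdot\frac4r\cdot\frac{q}{1-q}\,\mathbb E|v|\le\frac14\mathbb E|v| .$$
Together with (3.2), this proves (3.3).

The same computation shows that $\partial_xg_N(x,\cdot)$ is $W_1$-Lipschitz with constant $\frac14+2\sup\zeta'$, uniformly in $N$ and $x$. So $g$ satisfies Assumption 2.1, and Lemma 3.1 gives assertion 1.

*Step 2: the viscous game.* The measure $\mu^0$ is symmetric and $a_-$ is odd, so $\sigma_m(\mu^0)=0$ for all $m$. By (3.5), $\mu^0$ is the terminal law of an equilibrium.

Now let $n$ be any of the infinitely many indices with $\ell_n\le\varepsilon\beta/8$, and set $\mu^n=\mu_{1/8,\ell_n}$. Lemma 3.2(a) gives
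$$\sigma_n(\mu^n)\ge\varepsilon^2/256=2r .$$
For $m<n$, Lemma 3.2(c) gives
$$\sigma_m(\mu^n)\le\frac{2}{\ell_m}W_1(\mu^n,\mu^0)\le\frac{\ell_n}{2\ell_m}\le\frac r2 .$$
Therefore $\varphi_n(\mu^n)=1/8$ and $g(\cdot,\mu^n)=\gamma_{1/8,\ell_n}$. By (3.5), $\mu^n$ is the terminal law of an equilibrium.

These laws are distinct, because they activate different terms of (3.7). Moreover, $\sigma_n(\mu^n)-\sigma_n(\mu^0)\ge2r$ implies $W_1(\mu^n,\mu^0)\ge r\ell_n$. The smallest admissible $n$ has $\ell_n\ge q\min(1,\varepsilon\beta/8)$, which gives the last claim. ∎

The gradient of (3.7) is only Lipschitz in the measure. With a single scale we can have smooth data and an arbitrary initial law.

**Theorem 3.4.** *Let $N\ge1$, $k=256\pi(N+1)/\varepsilon$ and $\ell>0$. Set*
$$g^\ell(x,\mu)=\frac{x^2}2+\Phi(\mu)\,\ell^2a_+(x/\ell),\qquad
\Phi(\mu)=\frac18\tanh\Big(\frac{2k}\varepsilon(\sin,\mu)_\ell+2\sin\big(k\,(w,\mu)_\ell\big)\Big).$$
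*There are constants $L$ and $\Lambda$, depending only on $\varepsilon$ and $N$, such that:*

1. *Assumptions 2.1–2.3 hold for every $T>0$, with constants $L$ and $C_*=C_\varepsilon$, and with $\omega(s)=\Lambda s/\ell$.*
2. *For every $\beta\ge\Lambda\ell$, every $T\ge1$ and every $m_0\in\mathcal P_2$, there are at least $N$ equilibria with distinct terminal laws.*

*Proof.* The derivative of $G$ has the form (3.3), with $\kappa$ bounded independently of $\ell$ and
$$Ev=\Phi\,a_+''(X/\ell)v,\qquad\alpha=a_+'(X/\ell),\qquad\tilde\alpha=(\cos+\vartheta\varepsilon w')(X/\ell),$$
where $\vartheta=\cos(k(w,\mu)_\ell)$. So (3.2) and Lemma 3.1 give Assumption 2.2.

The derivatives $\partial_xh(x,\mu)$ and $\nabla_\mu h(x,\mu,z)$ are bounded Lipschitz functions of $x/\ell$, $z/\ell$, $(\sin,\mu)_\ell$ and $(w,\mu)_\ell$, and these functions do not depend on $\ell$. This gives the rest of assertion 1.

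Take $\Lambda\ge4k/\varepsilon$ and $\beta\ge\Lambda\ell$, and let $\mathcal W(\varphi)=k(w,\mu_{\varphi,\ell})_\ell$. By Lemma 3.2(b), the first term inside $\tanh$ has absolute value at most $1$ at $\mu=\mu_{\varphi,\ell}$. Since $\tanh1>1/2$,
$$\sin\mathcal W(\varphi)=\pm1\quad\Longrightarrow\quad\pm\Phi(\mu_{\varphi,\ell})>1/16 .\tag{3.8}$$

By Lemma 3.2(a), $\mathcal W$ is strictly decreasing, and it drops by at least $k\varepsilon/256=\pi(N+1)$ on $[-1/16,1/16]$. So the continuous function $\Phi(\mu_{\varphi,\ell})-\varphi$ has alternating signs at $N+1$ points of this interval, and it has at least $N$ zeros. By (3.5), each zero gives an equilibrium. The terminal laws are distinct because $\mathcal W$ is injective. ∎

The restriction $C_*>1$ cannot be removed. This follows from the usual displacement monotonicity argument [20].

**Proposition 3.5.** *Let $H=|p|^2/2$, and let Assumptions 2.1 and 2.2 hold with $C_*=1$. Then for every $\beta>0$, any two equilibria satisfy (2.2) with constant $1$.*

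*Proof.* Write $\delta$ for differences. By (3.1), $\|\delta X\|\le\|\delta X+t\,\delta G\|$ for all pairs in $L^2$ and all $t\in(0,T]$. Squaring and letting $t\to0$ gives $\langle\delta G,\delta X\rangle\ge0$.

For two equilibria, $\langle\delta X_t,\delta Y_t\rangle$ has derivative $\|\delta Y_t\|^2$ and is nonpositive at $T$. It is therefore nonpositive throughout. Hence $\frac d{dt}\|\delta X_t\|^2=2\langle\delta X_t,\delta Y_t\rangle\le0$. ∎

**Remark 3.6.** The truncation $g_1$ of (3.7) depends on $\mu$ only through $\sigma_1$. Let $\nu^\sigma$ be the terminal law of deterministic players with horizon $t$ who anticipate $\sigma_1=\sigma$. Differentiating (3.1) gives
$$\frac d{d\sigma}\sigma_1(\nu^\sigma)=-\mathbb E\Big[\frac{t\,\zeta'(\sigma)\,(a_+'a_-')(X_T/\ell_1)}{1+t\,\partial_{xx}^2g_1}\Big]\le0 .$$
So $\sigma\mapsto\sigma-\sigma_1(\nu^\sigma)$ is strongly increasing, which is the deterministic monotonicity condition of [15]. Yet $\mu^0$ and $\mu^1$ are two equilibrium laws for $g_1$ when $\beta\ge8\ell_1/\varepsilon$, $T\ge1$ and $m_0$ is symmetric. That condition therefore does not give the viscous well-posedness required in [23].

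## 4. Convergence and stability of $(u^\beta,\rho^\beta)$

From now on $H$ is general and Assumptions 2.1 and 2.2 hold. Constants $C$ depend only on $L$, $T$, $d$ and $C_*$. Bars denote first-order objects. Let $U_t(\xi)$ be the initial value $\bar Y_t$ of the first-order equilibrium from $(t,\xi)$. By uniqueness, $\bar Y_s=U_s(\bar X_s)$ along every first-order equilibrium.

**Lemma 4.1.** *(a) The map $U_t$ is $C$-Lipschitz on $L^2$. It is Lipschitz in $t$, with a constant that grows at most linearly in $\|\xi\|$.*

*(b) Let $\bar\Theta$ be a first-order equilibrium on $[\tau,T]$, with flow $\bar\rho$. For each $(t,x)\in[\tau,T]\times\mathbb R^d$, the ODE $\dot\theta_s=F(\theta_s,\bar\rho_s)$ has exactly one solution $\theta_s=(x_s,y_s)$ with $x_t=x$ and $y_T=h(x_T,\bar\rho_T)$. The function $\bar P(t,x)=y_t$ has the properties in (a) on $\mathbb R^d$, and $\bar Y_t=\bar P(t,\bar X_t)$. In particular, $U_t(\xi)$ is a function of $\xi$.*

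*Proof.* (a) By (2.2), $\bar\Theta_T$ is a $C$-Lipschitz function of $\xi$. By Grönwall's inequality backward in time, so is $\bar Y_t$. Comparison with one fixed equilibrium on $[0,T]$ shows that $U_t$ grows at most linearly, uniformly in $t$. Regularity in time then follows from
$$U_s(\xi)-U_t(\xi)=U_s(\bar X_t)-U_s(\bar X_s)+\bar Y_s-\bar Y_t,\qquad s\ge t.$$

(b) We move a small mass of players, in the spirit of [20, Lemma 2.3]. Let $(x_t(z),y_t(z))$ solve the ODE backward from $(z,h(z,\bar\rho_T))$. It is $C$-Lipschitz in $z$.

Take an event $S$ of probability $\delta>0$. Let $\Theta^z$ solve $\dot\Theta=F[\Theta]$ backward from
$$X_T^z=z\mathbf 1_S+\bar X_T\mathbf 1_{S^c},\qquad Y_T^z=h[X_T^z].$$
As $\delta\to0$, the flow of $X^z$ tends to $\bar\rho$. So the constant value of $X^z_t$ on $S$ tends to $x_t(z)$.

By Grönwall's inequality in $L^1$, the flows of $X^z$ and $X^{z'}$ are within $C\delta|z-z'|$ in $W_1$. Hence $|X_t^z-X_t^{z'}|\le C\delta|z-z'|$ on $S^c$. Now (2.2) on $[t,T]$ gives
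$$\delta|z-z'|^2\le C_*^2\,\delta\,|x_t(z)-x_t(z')|^2+o(\delta).$$

Thus $x_t$ is a bi-Lipschitz embedding of $\mathbb R^d$ into itself. Its image is closed, and it is open by invariance of domain, so $x_t$ is onto. Therefore $\bar P(t,\cdot)=y_t\circ x_t^{-1}$ is $C$-Lipschitz, and its time regularity follows as in (a). The last claim holds because $\bar\Theta_t=(x_t,y_t)(\bar X_T)$. ∎

In the next lemma the martingale is not assumed to be small.

**Lemma 4.2.** *Let $\Theta=(X,Y)$ be continuous and adapted on $[\tau,T]$, with $\mathbb E\sup_t|\Theta_t|^2<\infty$. Suppose that*
$$d\Theta_t=(F[\Theta_t]+R_t)\,dt+(0,dM_t),\qquad Y_T=h[X_T]+R_*,$$
*where $M$ is a square-integrable martingale. Let $\mathcal R=\sup_t\|R_t\|+\|R_*\|<\infty$, and let $\bar\Theta$ be the first-order equilibrium from $(\tau,X_\tau)$. Then*
$$\sup_t\|Y_t-U_t(X_t)\|+\sup_t\|\Theta_t-\bar\Theta_t\|\le C\mathcal R .$$
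*The bound on the first term also holds if $F[\cdot]$, $h[\cdot]$ and $U_t$ are replaced throughout by $F(\cdot,\bar\rho_t)$, $h(\cdot,\bar\rho_T)$ and $\bar P(t,\cdot)$, for any first-order equilibrium flow $\bar\rho$.*

*Proof.* Put $V_t=U_t(X_t)$ and $e_t=Y_t-V_t$, and write $R=(R^X,R^Y)$. By Lemma 4.1, $V$ is adapted and is a Lipschitz curve in the Hilbert space $L^2$. It is therefore differentiable almost everywhere, and equal to the integral of its derivative.

Fix $t$ at which $\dot V_t$ exists and $\dot X_t=b[\Theta_t]+R^X_t$. Let $\Theta^\sharp$ be the first-order equilibrium from $(t,X_t)$. Then $\Theta^\sharp_t=(X_t,V_t)$, and $\|V_s-Y^\sharp_s\|\le C\|X_s-X_s^\sharp\|$ for $s\ge t$. Dividing by $s-t$ and letting $s\downarrow t$ gives
$$\|\dot V_t-f[X_t,V_t]\|\le C\big\|b[X_t,Y_t]+R^X_t-b[X_t,V_t]\big\|\le C(\|e_t\|+\mathcal R).$$

Since $e$ is adapted, conditioning removes the martingale:
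$$e_t=\mathbb E\Big[R_*-\int_t^T\big(f[\Theta_s]+R_s^Y-\dot V_s\big)ds\,\Big|\,\mathcal F_t\Big].$$
So $\|e_t\|\le C\mathcal R+C\int_t^T\|e_s\|ds$, and $\|e_t\|\le C\mathcal R$. This argument applies word for word to the frozen coefficients.

Finally, $X$ solves the Lipschitz equation $\dot X_t=b[X_t,U_t(X_t)]$ up to an error $C\mathcal R$, and $\bar X$ solves it exactly. Grönwall's inequality bounds $X-\bar X$, and hence $Y-\bar Y$. ∎

**Proposition 4.3.** *Let $\bar\rho$ and $\bar P$ be as in Lemma 4.1(b), and let $\beta>0$. Let $\rho\in C([\tau,T];\mathcal P_1)$ satisfy $\sup_tW_1(\rho_t,\bar\rho_t)\le A\beta$. Then (2.3) frozen at $\rho$ has a unique solution from every initial time in $[\tau,T]$ and every square-integrable initial condition. It satisfies $Y_t=P(t,X_t)$ for a continuous function $P$ with*
$$|P-\bar P|\le C_A\beta,\qquad\operatorname{Lip}P(t,\cdot)\le C_A .\tag{4.1}$$
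*Moreover, if $\Theta$ and $\Theta'$ solve on $[t,T]$ the systems frozen at $\rho$ and at any continuous flow $\rho'$, then almost surely*
$$\sup_{s\ge t}|\Theta_s-\Theta_s'|\le C_A\Big(|X_t-X_t'|+\sup_sW_1(\rho_s,\rho_s')\Big).\tag{4.2}$$
*The constant $C_A$ depends only on $A$, $L$, $T$, $d$ and $C_*$.*

*Proof.* We use the local theory of FBSDEs ([10, Section 1], [8, Theorem 4.24]). Suppose the coefficients are $L$-Lipschitz, the volatility is constant and the terminal function is $K$-Lipschitz. Then there is a unique solution on any interval shorter than some $\delta(L,K)>0$. It has a continuous decoupling field $P$, Lipschitz in $x$ uniformly in time. Such intervals can be pasted together backward from $T$. It therefore suffices to prove (4.1) on any interval $[t_0,T]$ that has already been reached.

*Step 1: closeness to $\bar P$.* Start the frozen system at $(t,x)$. The pair $(X_s-\beta(B_s-B_t),Y_s)$ satisfies the frozen version of Lemma 4.2 with $\mathcal R\le C_A\beta$. At time $t$, this gives $|P(t,x)-\bar P(t,x)|\le C_A\beta$.

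*Step 2: the Lipschitz bound.* Set
$$v(s,y)=b(y,P(s,y),\rho_s),\qquad\psi(s,y)=f(y,P(s,y),\rho_s),\qquad K(s)=\operatorname{Lip}P(s,\cdot).$$
The functions $v$ and $\psi$ are continuous, and Lipschitz in $y$. By the Feynman–Kac formula and linear parabolic regularity, $P\in W^{1,2}_{p,\mathrm{loc}}$ for every $p<\infty$, and
$$\partial_sP+\tfrac{\beta^2}2\Delta P+(\nabla P)\,v=\psi .\tag{4.3}$$
In particular, the Itô–Krylov formula [18, Section 2.10] applies to $P$.

Fix $(t,x)$, and let $x_s$ be the first-order characteristic from $(t,x)$ given by Lemma 4.1(b). Put $Q(s,y)=\nabla P(s,y)\,(v(s,y)-\dot x_s)$. Step 1 and the Lipschitz bound on $\bar P$ give
$$|Q(s,y)|\le C_AK(s)\,(\beta+|y-x_s|).\tag{4.4}$$
Let $\Xi_s=x_s+\beta(B_s-B_t)$. For each $z\in\mathbb R^d$, Itô's formula along $z+\Xi_s$ yields
$$P(t,x+z)=\mathbb E\Big[h(z+\Xi_T,\rho_T)+\int_t^T(Q-\psi)(s,z+\Xi_s)\,ds\Big].$$

The terms $h$ and $\psi$ are Lipschitz in $z$, with constants $L$ and $C(1+K(s))$. For the remaining term we differentiate the Gaussian kernel. By (4.4), for $|z|\le\beta$,
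$$|\nabla_z\mathbb E\,Q(s,z+\Xi_s)|\le\frac{\mathbb E\big[|Q(s,z+\Xi_s)|\,|B_s-B_t|\big]}{\beta(s-t)}\le\frac{C_AK(s)}{\sqrt{s-t}} .$$
Since $x$ is arbitrary,
$$K(t)\le C_A+C_A\int_t^T\frac{K(s)}{\sqrt{s-t}}\,ds .$$
The function $K$ is bounded on $[t_0,T]$. Iterating this inequality once and applying Grönwall's inequality gives $K\le C_A$.

*Step 3: comparison.* Let $\eta=\sup_sW_1(\rho_s,\rho'_s)$ and $e_s=Y_s'-P(s,X_s')$. By (4.3), $e$ is a martingale plus a drift bounded by $C_A(|e_s|+\eta)$, and $|e_T|\le L\eta$. For fixed $s$, Grönwall's inequality applied to $r\mapsto\mathbb E[|e_r|\mid\mathcal F_s]$ gives $|e_s|\le C_A\eta$. The noise cancels in $X-X'$, so a pathwise Grönwall argument gives (4.2). ∎

**Theorem 4.4.** *Under Assumptions 2.1 and 2.2, an equilibrium exists for every $\beta>0$ and every $(\tau,\xi)$. Every equilibrium has the form $Y_t=-\nabla u^\beta(t,X_t)$ for a solution $(u^\beta,\rho^\beta)$ of (1.1) on $[\tau,T]$. If $(\bar u,\bar\rho)$ is the first-order solution from $(\tau,\xi)$, then*
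$$\sup_tW_2(\rho_t^\beta,\bar\rho_t)+\|\nabla u^\beta-\nabla\bar u\|_{L^\infty([\tau,T]\times\mathbb R^d)}\le C\beta,\qquad\|\nabla^2u^\beta\|_{L^\infty}\le C .$$

*Proof. Step 1: the estimates.* For any equilibrium, $(X_t-\beta(B_t-B_\tau),Y_t)$ satisfies Lemma 4.2 with $\mathcal R\le C\beta$. Hence
$$\sup_tW_2(\rho^\beta_t,\bar\rho_t)\le\sup_t\|\Theta_t-\bar\Theta_t\|\le C_0\beta ,\tag{4.5}$$
where $C_0=C_0(L,T,d,C_*)$. So Proposition 4.3 applies to $\rho=\rho^\beta$.

It remains to identify $P$. Along the frozen solution from $(t,x)$, define
$$u^\beta(t,x)=\mathbb E\Big[g(X_T,\rho_T)+\int_t^T\big(Y_s\cdot b(\Theta_s,\rho_s)-H(\Theta_s,\rho_s)\big)ds\Big].$$
Change $x$ by $\delta x$. By (4.2), $|\delta\Theta|\le C|\delta x|$, and Taylor's formula gives
$$\delta u^\beta=\mathbb E\Big[-Y_T\cdot\delta X_T+\int_t^T(Y_s\cdot\delta b+f\cdot\delta X_s)\,ds\Big]+\mathcal O(|\delta x|^2).$$
By Itô's formula for $Y\cdot\delta X$, the expectation equals $-P(t,x)\cdot\delta x$. So $\nabla u^\beta=-P$.

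The linear Kolmogorov equation for $u^\beta$ is then the first equation of (1.1). The second follows from the SDE for $X$. The same construction with $\beta=0$ gives $\bar u$, with $\nabla\bar u=-\bar P$. The remaining estimates are (4.1).

*Step 2: existence.* We treat initial time $0$, the other cases being identical, and use the initial time as a homotopy parameter. The space $\mathcal C=C([0,T];\mathcal P_1)$ is a convex subset of a normed space, through the Kantorovich–Rubinstein norm.

Let $\bar\rho^\tau$ be the first-order flow from $(\tau,\xi)$, extended by $m_0$ on $[0,\tau]$. By Lemma 4.1(a), it depends continuously on $\tau$. So the set
$$O=\{(\tau,\rho)\in[0,T]\times\mathcal C:\ \sup_tW_1(\rho_t,\bar\rho_t^\tau)<(C_0+1)\beta\}$$
is open. For $(\tau,\rho)\in\overline O$, let $\Psi(\tau,\rho)$ be the flow of the solution from $(\tau,\xi)$ of the system frozen at $\rho$, extended in the same way.

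By (4.1), the drifts have uniformly linear growth. These flows therefore have uniformly bounded second moments and are uniformly $\frac12$-Hölder in time. So $\Psi$ has relatively compact range.

To see that $\Psi$ is continuous, take two initial times $\tau\le\tau'$. Up to time $\tau'$, both solutions are within $\mathcal O(|\tau-\tau'|^{1/2})$ of $\xi$ in $L^2$. After that time, (4.2) applies.

Fixed points of $\Psi(\tau,\cdot)$ are equilibrium flows, so by (4.5) none lies on $\partial O$. The fixed point index of $\Psi(\tau,\cdot)$ on the slice $O_\tau$ is therefore independent of $\tau$, by homotopy invariance for compact maps of convex sets [16]. The map $\Psi(T,\cdot)$ is constant, with value in $O_T$, so this index is $1$. Hence $\Psi(0,\cdot)$ has a fixed point. ∎

**Theorem 4.5.** *Under Assumptions 2.1–2.3, there is $C_1=C_1(L,T,d,C_*)$ with the following property. If $C_1\omega(\beta)<1$, there is exactly one equilibrium from each $(\tau,\xi)$, and*
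$$\sup_t\|X_t-X'_t\|\le\frac{C_*}{1-C_1\omega(\beta)}\,\|\xi-\xi'\| .\tag{4.6}$$

*Proof.* Existence is given by Theorem 4.4. Let $\Theta,\Theta'$ be any equilibria from $\xi,\xi'$, and let $\bar\Theta,\bar\Theta'$ be the first-order ones. Put
$$\Delta=\Theta'-\Theta,\qquad D=\Theta-\bar\Theta,\qquad\Gamma=\sup_t\|X_t'-X_t\|,\qquad B^*=\sup_{t\in[\tau,T]}|B_t-B_\tau| .$$
We have the pathwise bounds
$$|D_t|\le C\beta(1+B^*),\qquad|\Delta_t|\le C\eta,\quad\text{where }\eta=|\xi-\xi'|+\Gamma .\tag{4.7}$$
The first follows from (4.1), (4.5) and Grönwall's inequality for the forward equations. The second is (4.2). Note that $\|\eta\|\le2\Gamma$, and that $\eta$ is independent of $B^*$.

The Brownian motion cancels in the forward component of $\Delta$. So $\bar\Theta+\Delta$ satisfies the hypotheses of Lemma 4.2, with initial position $\xi'$ and
$$R_t=\big(F[\Theta_t+\Delta_t]-F[\Theta_t]\big)-\big(F[\bar\Theta_t+\Delta_t]-F[\bar\Theta_t]\big).$$
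The terminal error $R_*$ is the same expression with $h$ in place of $F$.

Write each of the two differences as the integral of a derivative along a segment. The two segments differ by $D_t$. With tildes denoting an independent copy, Assumption 2.3 gives
$$|R_t|\le\omega\big(|D_t|+\mathbb E|D_t|\big)|\Delta_t|+\tilde{\mathbb E}\Big[\omega\big(|D_t|+\mathbb E|D_t|+|\tilde D_t|\big)|\tilde\Delta_t|\Big].$$
By concavity, $\omega(a\beta)\le a\,\omega(\beta)$ for $a\ge1$. Using (4.7) and independence, we obtain
$$|R_t|\le C\omega(\beta)(1+B^*)(\eta+\mathbb E\eta),\qquad\|R_t\|\le C\omega(\beta)\Gamma .$$
The same bounds hold for $R_*$.

Lemma 4.2 now gives $\|\bar\Theta_t+\Delta_t-\bar\Theta_t'\|\le C_1\omega(\beta)\Gamma$. By (2.2),
$$\Gamma\le C_*\|\xi-\xi'\|+C_1\omega(\beta)\Gamma .$$
This proves (4.6), and hence uniqueness. ∎

**Remark 4.6.** If $C_1\omega(\beta)\le\frac12$, then (4.6) and (4.7) give $\mathbb E\sup_t|X_t-X_t'|^2\le C\,\mathbb E|\xi-\xi'|^2$. This is the form of stability assumed in [23].

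The criterion is sharp up to a constant. For fixed $T\ge1$ and every $m_0$, the game $g^\ell$ of Theorem 3.4 has exactly one equilibrium if $\beta<\ell/(C_1\Lambda)$, and at least $N$ if $\beta\ge\Lambda\ell$. Neither $C_1$ nor $\Lambda$ depends on $\ell$.

## 5. Applications

### 5.1. The master equation

A classical solution $\mathcal V$ of the master equation selects, continuously in $m_0$, an equilibrium with $u^\beta(0,\cdot)=\mathcal V(0,\cdot,m_0)$. The next result shows that idiosyncratic noise can make every such selection discontinuous, even though the first-order field $U_t$ is Lipschitz on every horizon.

**Corollary 5.1.**

1. *Under Assumptions 2.1–2.3, if $C_1\omega(\beta)\le\frac12$, then $(x,m_0)\mapsto\nabla u^\beta(0,x)$ is $C$-Lipschitz on $\mathbb R^d\times(\mathcal P_2,W_2)$.*
2. *Consider the game of Theorem 3.4, with $\beta\ge\Lambda\ell$ and $T\ge1$. There is no function $\mathcal V(x,m_0)$, continuous in $m_0$ for each $x$, such that $\mathcal V(\cdot,m_0)$ is for every $m_0$ the initial value function of an equilibrium.*

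*Proof.* For assertion 1, couple the two initial laws optimally and use (4.6). Then apply (4.2) to frozen solutions with deterministic initial points.

For assertion 2, suppose that $\mathcal V$ exists, and take $m_0=\delta_{\ell z}$. The selected equilibrium has value function $u_{\varphi(z)}$, where $|\varphi(z)|\le1/8$ and $\varphi(z)=\Phi(\mu_{\varphi(z),\ell})$.

The measure $\pi_0^z$ is Gaussian, with mean $z/(1+T)$. By Lemma 3.2(c), both $\int a_+\,d\pi_\varphi^z$ and
$$\mathcal W(z,\varphi)=k\int w\,d\pi^z_\varphi$$
tend to $+\infty$ as $z\to+\infty$, uniformly in $\varphi$. Since $\partial_\varphi u_\varphi(0,x)=\ell^2\int a_+\,d\pi_\varphi^{x/\ell}$, the map $\varphi\mapsto u_\varphi(0,x)$ is strictly increasing for a large fixed $x$. So $\varphi(z)$ is continuous.

There are then $z_1<z_2$ and an integer $j$ with
$$\mathcal W(z_1,\varphi(z_1))=\tfrac\pi2+2\pi j,\qquad\mathcal W(z_2,\varphi(z_2))=\tfrac{3\pi}2+2\pi j .$$
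By (3.8), $\varphi(z_1)>1/16$ and $\varphi(z_2)<-1/16$. Also $\partial_z\mathcal W=k\operatorname{Cov}(w,y)/(T\lambda^2)\ge0$, because $w$ is nondecreasing. Lemma 3.2(a) now gives
$$\pi\ge\mathcal W(z_1,\varphi(z_2))-\mathcal W(z_1,\varphi(z_1))\ge k\varepsilon/256=\pi(N+1),$$
which is a contradiction. ∎

### 5.2. Mean field control

The interactions in Section 3 are not symmetric. A potential structure does not prevent the phenomenon, however. Let $d=T=1$, and consider the minimization of
$$J(\alpha)=\mathbb E\Big[\int_0^1H^*(\alpha_t)\,dt+g_0(X_1)\Big]+\phi(\mathbb EX_1),\qquad X_t=\xi+\int_0^t\alpha_s\,ds+\beta B_t,$$
over square-integrable progressive controls. Here $H=H(p)$ and $H^*$ is its Legendre transform. The optimality system is the MFG with $g(x,\mu)=g_0(x)+x\,\phi'(\int y\,d\mu)$.

**Proposition 5.2.** *There are smooth even functions $H$, $g_0$ and $\phi$ with bounded second derivatives, $H''\ge1$ and $g_0''\ge0$, such that:*

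1. *Assumption 2.2 holds with $C_*=2$. For $\beta=0$, $J$ has exactly one minimizer for every $\xi$.*
2. *For $\xi=0$ and all large $\beta$, every minimizer has $\mathbb EX_1\ne0$. In particular, there are at least two minimizers, $\alpha$ and $(-\alpha)$ evaluated on the reflected Brownian path.*

*Proof.* Let $M_t=\mathbb E[\operatorname{sign}B_1\mid\mathcal F_t]$. Let $p_0>0$ be the $dt\otimes\mathbb P$-measure of $S=\{|M|\le1/8\}$, and put $k=4/p_0$. Choose smooth even functions such that:

- $H(0)=0$ and $1\le H''\le k$, with $H''=k$ on $[-\frac14,\frac14]$ and $H''=1$ outside $(-\frac12,\frac12)$;
- $0\le g_0''\le1$, with $g_0''=1$ on $[-\frac34,\frac34]$ and $g_0'(x)=\operatorname{sign}x$ for $|x|\ge2$;
- $|\phi'|\le\frac14$ and $|\phi''|\le\frac12$, with $\phi(m)=-m^2/4$ for $|m|\le\frac14$.

The functional $J$ is coercive and weakly lower semicontinuous, so minimizers exist.

*The case $\beta=0$.* On a horizon $t\le1$, the first-order system reads
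$$X_1+tH'(g_0'(X_1)+c)=\xi,\qquad c=\phi'(\mathbb EX_1).$$
For fixed $|c|\le\frac14$, the first equation has a unique solution $x(\xi,c)$. At each point, either $g_0''(x)=1$ or $H''(g_0'(x)+c)=1$. Hence
$$0<\partial_\xi x\le1,\qquad|\partial_cx|=\frac{tH''}{1+tH''g_0''}\le1 .$$
So $m\mapsto\mathbb E\,x(\xi,\phi'(m))$ is a $\frac12$-contraction, and $\|\delta X_1\|\le\|\delta\xi\|+\frac12\|\delta X_1\|$. The trajectories are straight lines, so Assumption 2.2 holds with $C_*=2$.

Any minimizer satisfies the optimality system, possibly with a martingale term. By Lemma 4.2 with $\mathcal R=0$, it is the first-order equilibrium.

*The case of large $\beta$.* Let $\xi=0$ and $c_\beta=\mathbb Eg_0(\beta B_1)$. Set $M^\beta_t=\mathbb E[g_0'(\beta B_1)\mid\mathcal F_t]$ and $I=\mathbb E\int_0^1H(M_t)\,dt$. If $\mathbb EX_1=0$, the convexity of $g_0$ gives
$$J(\alpha)-c_\beta\ge\mathbb E\int_0^1\big(H^*(\alpha_t)+M_t^\beta\alpha_t\big)dt\ge-\mathbb E\int_0^1H(M_t^\beta)\,dt .$$
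The right side tends to $-I$ as $\beta\to\infty$.

Now take $\hat\alpha=-H'(M)+(4p_0)^{-1}\mathbf 1_S$. By symmetry, it has $\mathbb EX_1=\frac14$. On $S$ we have $|\hat\alpha|\le k/4$, and $H^*(v)=v^2/(2k)$ in that range. Hence
$$H^*(\hat\alpha)+M\hat\alpha=-H(M)+\frac{\mathbf 1_S}{32p_0^2k}.$$
By dominated convergence, as $\beta\to\infty$,
$$J(\hat\alpha)-c_\beta\longrightarrow-I+\frac1{32p_0k}+\phi(\tfrac14)=-I-\frac1{128}.$$
So for large $\beta$, no control with $\mathbb EX_1=0$ is optimal. The reflection $(\alpha,B)\mapsto(-\alpha,-B)$ preserves the cost and changes the sign of $\mathbb EX_1$, which gives the second minimizer. ∎

Replacing each function $\psi\in\{H,g_0,\phi\}$ by $\ell^2\psi(\cdot/\ell)$ multiplies the threshold for $\beta$ by $\ell$. It changes neither $C_*$ nor the bounds on second derivatives. Thus an arbitrarily small noise can break the symmetry of the optimal control.

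## 6. Conclusion

Stability of a first-order MFG guarantees that its viscous approximations have solutions, that these are uniformly regular, and that they converge at the rate $\mathcal O(\beta)$. It does not guarantee uniqueness for any $\beta>0$. Uniqueness is recovered when the second derivatives of the data vary little over distances of order $\beta$.

Three questions remain open.

1. Theorem 3.3 covers all $\beta>0$ and symmetric $m_0$, while Theorem 3.4 covers all $m_0$ and $\beta\ge\Lambda\ell$. Can a single stable first-order game lose uniqueness for all $\beta>0$ and all $m_0$?
2. Do the results of Section 4 hold if first-order stability is assumed only from the initial time $0$?
3. Can a common noise alone destroy uniqueness in a game that is stable on all horizons?

## References

[1] Y. Averboukh and S. Mayorga. Mean field game value multifunction: dynamic programming principle. arXiv:2611.34268.

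[2] M. Bansil, A. R. Mészáros and C. Mou. Global well-posedness of displacement monotone degenerate mean field games master equations. *SIAM J. Control Optim.* 63, 2025.

[3] M. Bardi and M. Fischer. On non-uniqueness and uniqueness of solutions in finite-horizon mean field games. *ESAIM Control Optim. Calc. Var.* 25, 2019.

[4] E. Bayraktar and X. Zhang. On non-uniqueness in mean field games. *Proc. Amer. Math. Soc.* 148, 2020.

[5] C. Bertucci, J.-M. Lasry and P.-L. Lions. On Lipschitz solutions of mean field games master equations. *J. Funct. Anal.* 287, 2024.

[6] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

[7] A. Briani and P. Cardaliaguet. Stable solutions in potential mean field game systems. *NoDEA* 25, 2018.

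[8] R. Carmona and F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I.* Springer, 2018.

[9] G. Ciampa and A. Goffi. On the rate of the vanishing viscosity approximation for Mean Field Games with nonlocal coupling. arXiv:2607.07526.

[10] F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Process. Appl.* 99, 2002.

[11] F. Delarue. Restoring uniqueness to mean-field games by randomizing the equilibria. *Stoch. Partial Differ. Equ. Anal. Comput.* 7, 2019.

[12] R. Foguen Tchuendom. Uniqueness for linear-quadratic mean field games with common noise. *Dyn. Games Appl.* 8, 2018.

[13] W. Gangbo, A. R. Mészáros, C. Mou and J. Zhang. Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity. *Ann. Probab.* 50, 2022.

[14] P. J. Graber and A. R. Mészáros. On monotonicity conditions for mean field games. *J. Funct. Anal.* 285, 2023.

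[15] P. J. Graber and A. R. Mészáros. On some mean field games and master equations through the lens of conservation laws. arXiv:2208.10360.

[16] A. Granas and J. Dugundji. *Fixed Point Theory.* Springer, 2003.

[17] M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

[18] N. V. Krylov. *Controlled Diffusion Processes.* Springer, 1980.

[19] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[20] A. R. Mészáros and C. Mou. Mean field games systems under displacement monotonicity. *SIAM J. Math. Anal.* 56, 2024.

[21] W. Tang and Y. P. Zhang. The convergence rate of vanishing viscosity approximations for mean field games. arXiv:2303.14560.

[22] A. M. Turing. The chemical basis of morphogenesis. *Philos. Trans. Roy. Soc. London Ser. B* 237, 1952.

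[23] W. Yu, Q. Du and W. Tang. Beyond separability: convergence rate of vanishing viscosity approximations to mean field games via FBSDE stability. arXiv:2505.18529.
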